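# Repeated Games With Intervention: An Asymptotically Sharp Condition on the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish users who interfere strongly share a resource efficiently by taking turns, provided they are patient enough. For pure strategies and perfect monitoring, Xiao, Park and van der Schaar gave a discount factor $\delta$ that suffices to support a given efficient payoff. With $N$ users, their bound always requires the horizon $H=1/(1-\delta)$ to be at least $N$. We introduce a convex relaxation in which each user is scheduled separately, and show that its value gives a sufficient horizon up to a lower-order error. In *uniform* games, where only time sharing is efficient and a user's gain from deviating does not depend on whose turn it is, this horizon is also necessary up to the same error. In particular, suppose that the game is uniform, that intervention holds minmax payoffs at zero, and that all target shares are at least $e^{-\sqrt N}$. Then we determine the minimum horizon within $O(N/\ln N)$, using linear programs of polynomial size. The order of the error of the relaxation is optimal. For a uniformly random efficient target on a large collision channel, the minimum horizon lies between $0.29N$ and $0.37N$ with high probability.

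## I. Introduction

When the users of a channel interfere strongly, it is efficient to let one of them transmit at a time. A selfish user waits for its turn only if the turns promised to it are worth more than an immediate deviation. The protocol designer therefore needs to know the smallest discount factor at which a target payoff arises in a subgame perfect equilibrium (SPE).

Xiao, Park and van der Schaar [1] studied this question when an intervention device helps to punish deviations. Their Theorem 1 bounds the minimum discount factor from above, using a simplex of payoffs that is self-generating in the sense of [2]. The construction is related to the sequences of Sorin [3] and of Fudenberg and Maskin [4], and it needs $\delta\ge1-1/N$ for every target.

The simplex method was carried over to imperfect monitoring in [5], [6]. The conditions in [6] are necessary and sufficient for a whole simplex to be self-generating, which leaves open what a single target requires. Dasgupta and Ghosh [7] gave computable sufficient bounds for a specific payoff in general games. Finer results are known for two players [8], [9]. If incentives are ignored, the payoffs of time-sharing schedules form a self-similar set, studied by Broomhead, Montaldi and Sidorov [10]. We know of no earlier matching upper and lower bounds for a general target with many users.

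In this paper, we obtain such bounds by addressing three questions. The first is what patience is necessary. We relax the rule of one user per period so that it holds only in expectation, as in the configuration linear program for cutting stock and bin packing [11], [12]. In uniform games, the value of this relaxation gives a lower bound on the horizon.

The second question is whether that patience is sufficient. Rounding the relaxation is not enough, because the target must be met exactly, and an error in a continuation payoff grows by the factor $1/\delta$ each period. Our main result constructs an exact equilibrium at a small additional cost in horizon. If $M$ denotes, roughly, the horizon that the simplex method needs, the cost is $O(M/\ln M)$. This holds for every game covered by [1, Theorem 1].

The third question is how much is gained. For many users, we exhibit an unbounded factor on open sets of targets, and a factor of at least $2.7$ for typical targets on the collision channel. These results are asymptotic, and our constant is large. We therefore show separately that, in symmetric games with any fixed $N\ge3$, the bound of [1] can be strictly lowered whenever its simplex term alone is binding, except at countably many targets.

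Section II gives the model, and Section III introduces the relaxation. Section IV states the main results, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

## II. Model of Repeated Games With Intervention

### A. The Stage Game

There are $N\ge2$ users and a nonstrategic intervention device. User $j$'s payoff is $u_j(a_0,\mathbf a)$, where $a_0$ is the device's action and $\mathbf a$ is the users' action profile. The null action of the device is $\underline a_0$. User $j$'s minmax payoff is $\underline v_j=\min_{a_0,\mathbf a_{-j}}\max_{a_j}u_j(a_0,\mathbf a)$. We write $\mathbf e_i$ for the $i$th unit vector, and we keep the two assumptions of [1, Section IV] throughout.

**Assumption 1.** For some action of the device, the users have a pure Nash equilibrium with payoffs $(\underline v_1,\dots,\underline v_N)$.

**Assumption 2.** For each $i$, some profile $(\underline a_0,\check{\mathbf a}^i)$ has payoff vector $\bar v_i\mathbf e_i$, where $\bar v_i>0$. All stage payoff vectors lie in the convex hull of these vectors and the origin.

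The best payoff that user $j$ can get in another user's turn is
$$w_j=\max_{i\ne j}\max_{a_j}u_j(\underline a_0,a_j,\check{\mathbf a}^i_{-j}).$$
Thus $0\le\underline v_j\le w_j\le\bar v_j$. Put $S=\sum_j\underline v_j/\bar v_j$ and $T=\sum_jw_j/\bar v_j$. The following property is used only for lower bounds.

**Definition 1 (Uniform Game).** The game is *uniform* if every profile with $\sum_ju_j/\bar v_j=1$ has payoff vector $\bar v_i\mathbf e_i$ for some $i$, and the best response of each $j\ne i$ to that profile yields $w_j$.

One example is the *collision channel*, in which user $j$ earns $\bar v_j$ if it transmits alone and $0$ otherwise. There $w_j=\underline v_j=0$.

More generally, all data with $S<1$ and $w_j<\bar v_j$ occur in a uniform game. Let each user idle, send or grab. A sender earns $\bar v_j$ if all others idle. A sole grabber earns $w_j$, and each of several grabbers earns $\underline v_j$. All other payoffs are zero.

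### B. The Repeated Game

The stage game is played in periods $t=0,1,\dots$ with perfect monitoring and pure strategies. Payoffs are discounted averages with factor $\delta\in(0,1)$, and we call $H=1/(1-\delta)$ the *horizon*. The device follows a rule chosen by the designer. In an SPE, no user gains by deviating after any history.

### C. Problem Formulation

A *target* is a vector $\mathbf v^\star$ with $\sum_jv_j^\star/\bar v_j=1$ and $v_j^\star>\underline v_j$ for all $j$. We ask for which horizons it is an SPE payoff. Define
$$x_j=\frac{v_j^\star}{\bar v_j},\qquad r_j=\frac{w_j+(H-1)\underline v_j}{\bar v_j}.$$
We call $x_j$ the *share* of user $j$. In this notation, [1, Theorem 1] says that the following two conditions together are sufficient:
$$\text{(A)}\quad H\ge\max_j\frac{r_j}{x_j},\qquad\qquad\text{(B)}\quad H\ge N+\delta\sum_jr_j .$$
Indeed, (A) reads $v_j^\star\ge(1-\delta)w_j+\delta\underline v_j$, and (B) reads $(T-S)\delta^2+(N-T)\delta\ge N-1$. Solving for $\delta$ gives the two terms of the bound in [1]. We will see that (A) is necessary in uniform games, so our task is to replace (B).

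## III. Time-Sharing Schedules and Their Relaxation

### A. Schedules

We use multisets $P$ of positive numbers, called *pieces*, with finite sum $|P|$. We write $P_{<z}$ for the sum of the pieces smaller than $z$, and define $P_{\le z}$ and $P_{\ge z}$ likewise.

**Definition 2 (Secured Multiset).** For $c\ge0$, the multiset $P$ is *$c$-secured* if $P_{<p}\ge cp$ for every piece $p$.

By considering the smallest piece that is at least $z$, we see that this is equivalent to
$$P_{<z}\ge\min\{|P|,cz\}\qquad\text{for all }z>0. \tag{1}$$

We identify period $t$ with its weight $z_t=(1-\delta)\delta^t$, called a *slot*. A *schedule of horizon $H$* is a partition of the slots into sets $P_1,\dots,P_N$. It *realizes* $(\mathbf x,\mathbf c)$ if each $P_j$ has sum $x_j$ and is $c_j$-secured. Here and below, $\mathbf x$ is a positive probability vector and $\mathbf c\ge0$.

**Lemma 1.** If (A) holds and a schedule of horizon $H$ realizes $(\mathbf x,\delta\mathbf r)$, then $\mathbf v^\star$ is an SPE payoff. In a uniform game, the converse also holds.

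The construction in [1] is a case of the following *greedy rule*. Take an infinite set $Z$ of slots, numbers $d_j\ge0$, and balances $b_j\ge0$ with total $|Z|$. Go through $Z$ in decreasing order. Give slot $z$ to any user whose current balance is at least $(1+d_j)z$, and deduct $z$ from that balance. The rule *stalls* if there is no such user.

**Lemma 2.** If the greedy rule never stalls, each user $j$ receives a $d_j$-secured set with sum $b_j$. Consequently, $(\mathbf x,\mathbf c)$ is realized at every horizon $H\ge N+\sum_jc_j$.

*Proof of Lemmas 1 and 2:* See Appendix A.

### B. The Relaxation

We now let each user choose pieces of arbitrary sizes at random. The users are linked only through their expected demand for slots.

**Definition 3 (Plan).** A *plan of level $h\ge1$* for $(\mathbf x,\mathbf c)$ gives each user $j$ a random $c_j$-secured multiset in $(0,1/h]$ with sum $x_j$, such that
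$$\sum_j\mathbb E\,\#\{\text{pieces of user }j\text{ in }[a,b]\}\le h\ln(b/a)+1\qquad\text{for all }0<a\le b. \tag{2}$$
The *relaxed horizon* $F(\mathbf x,\mathbf c)$ is the infimum of the levels of such plans.

Let $f(c)=1/\ln(1+1/c)$, with $f(0)=0$.

**Proposition 1.** A schedule of horizon $H$ that realizes $(\mathbf x,\mathbf c)$ is a plan of level $H$. Moreover,
$$\sum_jf(c_j)\le F(\mathbf x,\mathbf c)\le N+\sum_jc_j .$$

*Proof:* See Appendix A.

## IV. Analysis of the Protocol Design Problem

### A. The Discount Factor Required by a Target

Let $C$ be a sufficiently large absolute constant, and define
$$M=\max\Big\{N+\sum_jc_j,\ \big(\ln\min_jx_j\big)^2\Big\},\qquad E(\mathbf x,\mathbf c)=\frac{CM}{\ln M}. \tag{3}$$

**Theorem 1.** Fix a target and a horizon $H$. Write $F=F(\mathbf x,\mathbf r)$ and $E=E(\mathbf x,\mathbf r)$.

1. The target is an SPE payoff if (A) holds and
$$H\ge\min\Big\{N+\delta\sum_jr_j,\ F+E\Big\}.$$
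2. If the game is uniform and the target is an SPE payoff, then (A) holds and $H\ge F-E$.

*Proof:* See Appendix C.

When the device can hold a deviator to zero, $\mathbf r$ does not depend on $H$ and $r_j\le1$. Theorem 1 then gives a threshold.

**Corollary 1.** Suppose that $\underline v_j=0$ and $x_j\ge e^{-\sqrt N}$ for all $j$. Put
$$H_0=\max\Big\{\max_j\frac{w_j}{v_j^\star},\ F(\mathbf x,\mathbf r)\Big\}.$$
The target is an SPE payoff at every $H\ge H_0+2CN/\ln N$. In a uniform game, it is an SPE payoff at no $H<H_0-2CN/\ln N$.

**Remark 1.** With positive minmax payoffs, $\mathbf r$ depends on $H$. Theorem 1 is then a test to be applied at each horizon, and we do not claim a single threshold. Whenever (B) fails, we have $H<N+\sum_jr_j\le2N+HS$, and hence $N+\sum_jr_j\le2N/(1-S)$. The error is therefore still $O(N/\ln N)$ if $S$ is bounded away from $1$ and all shares are at least $e^{-\sqrt N}$.

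**Remark 2.** Like the bound in [1], part 1 uses only the target and the data $(\bar v_j,w_j,\underline v_j)$. If $w_j<\bar v_j$ for all $j$, these data occur in a uniform game. By part 2, no sufficient condition that uses only these data can admit a horizon below $F-E$.

### B. The Equilibrium Strategy

The users follow a schedule, and any deviation is answered by permanent play of the profile in Assumption 1. The schedule comes from the next theorem, which also tolerates a plan made for slightly different data.

**Theorem 2.** Let $M$ be as in (3). Let $\tilde{\mathbf x}$ be a positive probability vector and let $0\le\tilde{\mathbf c}\le\mathbf c$, with
$$|\tilde x_j/x_j-1|\le M^{-1/5}\ \text{ for all }j,\qquad\sum_j(c_j-\tilde c_j)\le1.$$
Then $(\mathbf x,\mathbf c)$ is realized at every horizon $H\ge F(\tilde{\mathbf x},\tilde{\mathbf c})+E(\mathbf x,\mathbf c)$.

*Proof:* See Appendix B.

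**Proposition 2.** A number within $E(\mathbf x,\mathbf c)+1$ of $F(\mathbf x,\mathbf c)$ can be found by testing the feasibility of at most $M$ linear programs, each with $M^{O(1)}$ variables and constraints.

*Proof:* See Appendix D.

### C. Sharpness, and a Fixed Number of Users

The error in part 1 of Theorem 1 cannot be replaced by $o(M/\ln M)$.

**Proposition 3.** On the collision channel with $N$ large, there is a nonempty open set of targets with $M=N$ and $F\le2\sqrt N$, almost none of which is an SPE payoff at $H=(N-1)/\ln N$.

*Proof:* See Appendix E.

For fixed $N$, let $\bar\delta$ be the discount factor at which (B) is an equality. Evaluate $\mathbf r$ at $\bar\delta$, and put $y_j=(1-\bar\delta)(1+\bar\delta r_j)$. Then $\mathbf y$ is a probability vector, and $y_j=1/N$ in a symmetric game.

**Proposition 4.** Suppose that $N\ge3$, that $\max_jy_j<2/5$, and that (A) holds strictly at $\bar\delta$. Suppose also that $\mathbf x$ is none of the points $\bar\delta^k\mathbf y+(1-\bar\delta^k)\mathbf e_i$ with $k=0,1,\dots$. Then there is $\delta_0<\bar\delta$ such that the target is an SPE payoff for all $\delta\ge\delta_0$.

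*Proof:* See Appendix E.

## V. Examples of the Gain

### A. Graded Shares

Fix $\alpha\in(0,1)$, and let $\underline v_j=0$ and $w_j=\alpha\bar v_j$. Put
$$\beta=(1+1/\alpha)^{-1/N},\qquad\tilde x_j=\frac{(1-\beta)\beta^{j-1}}{1-\beta^N}.$$
Round robin at discount factor $\beta$ realizes $(\tilde{\mathbf x},\mathbf r)$. Its horizon is $1/(1-\beta)=Nf(\alpha)+O(1)$, and $\max_j\alpha/\tilde x_j=\beta/(1-\beta)$.

Now take any target with $|\tilde x_j/x_j-1|\le(2N)^{-1/5}$ for all $j$. By Theorem 2 and Lemma 1, it is an SPE payoff at all horizons above
$$\frac{N}{\ln(1+1/\alpha)}+O\Big(\frac N{\ln N}\Big).$$
In a uniform game the leading term is exact, by Proposition 1 and Corollary 1. In contrast, (B) requires $H\ge(1+\alpha)N-\alpha$. The ratio of the leading terms is unbounded as $\alpha\to0$.

| $\alpha$ | Limit of $H/N$ in [1] | True limit in a uniform game |
|---|---|---|
| 0.5 | 1.50 | 0.910 |
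| 0.1 | 1.10 | 0.417 |
| 0.01 | 1.01 | 0.217 |

### B. Typical Targets

On the collision channel, the bound of [1] is $H\ge N$ for every target.

**Proposition 5.** On the collision channel, draw $\mathbf x$ uniformly from the simplex. With probability tending to $1$ as $N\to\infty$, the target is an SPE payoff at every $H\ge0.37N$ and at no $H\le0.29N$.

*Proof:* See Appendix E.

## VI. Conclusion

We replaced the simplex condition of [1] by a condition that depends on the target, can be approximated by linear programming, and is necessary in uniform games up to a lower-order error. For uniform games with zero minmax payoffs and shares at least $e^{-\sqrt N}$, this determines the minimum horizon within $O(N/\ln N)$. It remains open to find the exact value for a small number of users, and to find matching bounds when deviation gains depend on whose turn it is.

## Appendix A: Proofs of Lemmas 1 and 2 and Proposition 1

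*Proof of Lemma 1.* In a schedule with sums $\mathbf x$, the normalized continuation payoffs are $x_j(0)=x_j$ and $x_j(t+1)=\delta^{-t-1}(P_j)_{<z_t}$. Put
$$\phi_j=\frac{r_j}{H}=\frac{(1-\delta)w_j+\delta\underline v_j}{\bar v_j}\in[\underline v_j/\bar v_j,\,1].$$
The inequality $x_j(t+1)\ge\phi_j$ reads $(P_j)_{<z_t}\ge\delta r_jz_t$. By (1), the condition
$$x_j(t)\ge\phi_j\qquad\text{for all }j\text{ and }t\ge0 \tag{4}$$
holds exactly when (A) holds and the schedule realizes $(\mathbf x,\delta\mathbf r)$.

Assume (4), and punish as in Section IV-B. The punishment repeats a stage equilibrium, so it is an SPE. An inactive user who deviates gets at most $\bar v_j\phi_j$. The active user already gets its maximum stage payoff, and its continuation payoff is at least $\underline v_j$. So no deviation is profitable.

Conversely, take an SPE with payoff $\mathbf v^\star$ in a uniform game. Every profile on its path satisfies $\sum_ju_j/\bar v_j=1$, so the path defines a schedule. Against pure strategies, user $j$ can secure $\underline v_j$ in each period. Hence $x_j(t)\ge\phi_j$ whenever $j$ is inactive. If $j$ is active, then $x_j(t)$ is either $1$ or a convex combination of $1$ and its value at $j$'s next inactive period. This proves (4). ∎

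*Proof of Lemma 2.* The balances stay nonnegative. Their total is the weight of the remaining slots, which tends to zero, so each user receives exactly $b_j$. After user $j$ receives $z$, its later slots sum to its balance, which is at least $d_jz$.

A stall at $z$ implies $Z_{\le z}<z\sum_j(1+d_j)$. When $Z$ is the set of all slots, $Z_{\le z}=Hz$ for every slot $z$. Taking $\mathbf d=\mathbf c$ gives the last claim. ∎

*Proof of Proposition 1.* The first claim follows from $H-1\le1/\ln(1/\delta)\le H$. The upper bound then follows from Lemma 2.

For a plan of level $h$, integrating (2) over $a\in(0,z)$ with $b=z$ gives
$$\sum_j\mathbb E\,(P_j)_{\le z}\le(h+1)z. \tag{5}$$
Remove the pieces of a $c$-secured multiset in decreasing order. Each removal leaves at least the fraction $c/(1+c)$ of the remaining sum. So if $c_j>0$ and $n_j(z)$ counts the pieces of $P_j$ that are at least $z$, then $(P_j)_{<z}\ge x_je^{-n_j(z)/f(c_j)}$. Jensen's inequality and (5) give
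$$\mathbb E\,n_j(z)\ge f(c_j)\ln\frac{x_j}{(h+1)z}.$$
Sum over $j$, compare with (2), and let $z\to0$. This gives $\sum_jf(c_j)\le h$. ∎

## Appendix B: Proof of Theorem 2

The schedule has three layers. The first is a rounded plan that pays each user slightly less than its share, with the unpaid balances spread over order $\ln M$ scales. The second pays the small balances exactly, using pairs of reserved slots. Each user needs only one pair in every order $\ln M$ scales, which explains the error term. The third layer gives all remaining slots to the other users by the greedy rule.

We may assume that $M$ exceeds a large absolute constant $M_0$. Otherwise $E\ge M$ once $C\ge\ln M_0$, and Lemma 2 applies. Asymptotic notation refers to $M\to\infty$ and is uniform in all other data. Put
$$K=\frac M{\ln M},\quad L=\Big\lceil\frac{\ln M}{20}\Big\rceil,\quad\theta=e^{-L},\quad\omega=\frac1{\lceil M^{1/5}\rceil},\quad\zeta=e^{-3\sqrt M}.$$
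Then $N/L\le20K$, $\omega=O(\theta^4)$ and $\theta M=o(K)$.

The *grid* is $\{e^{-k\omega}:k\in\mathbb Z\}$, and it contains $\theta$. A *grid plan of level $h\ge1$* gives each user a random multiset $P_j$ of grid points in $(0,1/h]$ such that:

- **(G1)** $\big||P_j|/x_j-1\big|\le8\omega$, and $P_j$ is $e^{-2\omega}\tilde c_j$-secured;
- **(G2)** for each grid point $q\le\zeta$, the multiplicities of $q$ and $\theta q$ in $P_j$ agree;
- **(G3)** the expected multiplicity of each grid point, summed over the users, is at most $(h+21K)\omega$.

**Lemma 3.** A plan of level $h\le M$ for $(\tilde{\mathbf x},\tilde{\mathbf c})$ yields a grid plan of level $h$. This grid plan satisfies (G1) with $4\omega$ and $e^{-\omega}$ in place of $8\omega$ and $e^{-2\omega}$.

**Lemma 4.** There is an absolute constant $C'$ such that, if a grid plan of level $h$ exists, then $(\mathbf x,\mathbf c)$ is realized at every horizon $H\ge h+C'K$.

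Lemma 2 covers $H\ge M$. For $H<M$, Theorem 2 follows from these two lemmas with $C\ge C'+1$.

### A. Passing to a Grid Plan

*Proof of Lemma 3.* Round each piece down to the grid, and call the result $P_j$. A piece is below a given grid point after rounding exactly when it was below it before. Hence $P_j$ is $e^{-\omega}\tilde c_j$-secured. For each grid point $q$, the total expected multiplicity is at most $h\omega+1$, and (5) gives $\sum_j\mathbb E(P_j)_{<q}\le(h+1)q$.

Next we build periodic tails. Let $n_j=\lceil Lf(\tilde c_j)\rceil$, and let $G_j$ be empty if $n_j=0$. Otherwise take the two-sided sequence $(e^{-kL/n_j})_{k\in\mathbb Z}$. Its ratio is at least $\tilde c_j/(1+\tilde c_j)$, so its terms below any $z$ sum to at least $\tilde c_jz$. Round it down to the grid and multiply it by $e^{-k\omega}$, with $k$ uniform in $\{1,\dots,L/\omega\}$. Call the result $G_j$.

The multiset $G_j$ is invariant under multiplication by $\theta$, and $(G_j)_{<q}\ge e^{-\omega}\tilde c_jq$ for every grid point $q$. Each grid point has expected multiplicity $\omega n_j/L$. By Proposition 1, these expectations sum to at most $(h+20K)\omega$.

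Choose a grid point $\sigma\in(\zeta,e^{-2\sqrt M}]$ uniformly and independently. User $j$'s new multiset consists of:

- the pieces of $P_j$ that are at least $\sigma$;
- $\lceil(P_j)_{<\sigma}/\sigma\rceil$ further copies of $\sigma$;
- the pieces of $G_j$ below $\sigma$.

The sum below a piece $q>\sigma$ has not decreased, and the sum below a piece $q\le\sigma$ is $(G_j)_{<q}$. So the new multiset is $e^{-\omega}\tilde c_j$-secured. Its total has increased by at most $(1+2n_j)\sigma$, which is $o(\omega x_j)$ because $x_j\ge e^{-\sqrt M}$. This gives the stronger form of (G1), and (G2) is immediate.

There are order $\sqrt M/\omega$ choices of $\sigma$. The further copies therefore add $O(\omega/\sqrt M)(h+1+N)=o(K\omega)$ to the expected multiplicity of a grid point. The other pieces contribute at most a convex combination of $h\omega+1$ and $(h+20K)\omega$. This gives (G3). ∎

The rest of this appendix proves Lemma 4. We may assume $H<M$, and we put $\Delta=H-h\ge C'K$. We use absolute constants $C_0,C_1,C_2,C'$, chosen in that order and before $M_0$.

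### B. Removing the Randomness

For each user, draw $\ell$ uniformly from $\{0,\dots,L-1\}$, independently of $P_j$. Multiply all pieces by $e^{-\xi}$, where $\xi$ is the multiple of $\omega$ nearest to $\theta^2e^{-\ell}$. All users use the same law for $\xi$, so (G3) is preserved. The securing property is also preserved, and (G2) holds below $\zeta/e$. Since $\omega=o(\theta^3)$, we now have
$$x_j-|P_j|=(1+o(1))\,\theta^2e^{-\ell}x_j\in[\theta^3x_j,\,2\theta^2x_j]. \tag{6}$$
The *class* of an outcome is $\lfloor\ln x_j\rfloor-\ell$ modulo $L$. It is uniformly distributed.

Put $c_j'=\min\{c_j,\tilde c_j+\omega\}$. Every outcome satisfies, for all $z>0$,
$$(P_j)_{\ge z}\le(x_j-c_j'z)^+,\qquad(P_j)_{<z}\ge(1-2\theta^2)\min\{x_j,\tilde c_jz\}. \tag{7}$$
The second inequality follows from (1) and (6). For the first, we may assume that some piece is at least $z$. With $\hat c=e^{-2\omega}\tilde c_j$, we then have $(P_j)_{<z}\ge\hat cz$ and $(1+\hat c)z\le x_j$. Therefore
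$$(c_j'-\hat c)z\le3\omega(1+\hat c)z\le3\omega x_j\le x_j-|P_j|,$$
and so $(P_j)_{\ge z}\le|P_j|-\hat cz\le x_j-c_j'z$.

We use the Shapley–Folkman lemma [13]: for sets $V_j\subset\mathbb R^m$, every point of $\sum_j\operatorname{co}V_j$ is a sum of points of $\operatorname{co}V_j$, all but at most $m$ of which lie in $V_j$.

To each outcome, attach the vector that lists its class indicators and its multiplicities at the grid points in $[\theta\zeta/e,1]$. The dimension is $m=O(M^{7/10})$. The mean of an integrable random vector lies in the convex hull of its values. We can therefore replace the users' laws by finite mixtures, at most $m$ of them nontrivial, without changing the total mean vector. By periodicity, (G3) still holds at every grid point. Each class contains at most $N/L\le20K$ deterministic users.

Call user $j$ *exceptional* if its mixture is nontrivial, or $c_j>\ln M$, or $c_j-\tilde c_j>\omega$. There are at most $m+K+1/\omega\le2K$ such users. The others are *ordinary*, and they have $c_j'=c_j$.

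For an exceptional user, let $\mu$ be the expected counting measure of its pieces. By linearity, $\mu$ satisfies (7), with sums read as integrals. Let $q(s)$ be the largest grid point $q$ with $\mu([q,\infty))\ge s$, or $0$ if there is none. Replace the mixture by the nonzero numbers among $q(1),q(2),\dots$.

The function $q(s)$ is nonincreasing. Comparing sums with integrals shows that this replacement does not increase the sum of the pieces at least $z$, and lowers the sum below $z$ by at most $z$. Now delete $q(1)$. This lowers the sum below $z$ by at most another $z$. If there was a piece at least $z$, it lowers the sum of such pieces by at least $z$. Since $c_j\le c_j'+1$, every user now has a deterministic multiset with
$$(P_j)_{\ge z}\le(x_j-c_jz)^+,\qquad(P_j)_{<z}\ge(1-2\theta^2)\min\{x_j,\tilde c_jz\}-2z\,\mathbf 1[j\text{ exceptional}]. \tag{8}$$

Only the nontrivial mixtures can gain multiplicity, each by at most one per grid point. Since $m=o(K\omega)$, each grid point has total multiplicity at most $h'\omega$, where $h'=h+22K$.

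### C. Assigning Slots to Pieces

Let $g=\lfloor H/(C_2K)\rfloor$, and *reserve* the slots $z_t$ with $t$ divisible by $g$. They form a geometric sequence of ratio $e^{-1/Q}$, where $C_2K/2\le Q\le2C_2K$.

Discard all pieces larger than $z_0=1/H$, which we call *oversized*. For each grid point $q\le z_0$, the *cell* $(qe^{-\omega},q]$ contains at least $(H-1)\omega-1$ slots, of which at most $Q\omega+1$ are reserved. Replace the pieces equal to $q$ by distinct unreserved slots in this cell. This is possible when $C'$ is large. In each cell,
$$\begin{aligned}&\text{at least }(\Delta-23K)\omega\text{ slots remain unassigned,}\\&\text{and at least }(\Delta-(2C_2+24)K)\omega\text{ of these are unreserved.}\end{aligned} \tag{9}$$

Let $X_j$ be the set of slots given to user $j$, and let $b_j=x_j-|X_j|>0$ be its balance. Put $d_j=3\theta^2c_j+\omega$ for ordinary users and $d_j=3\theta^2c_j+3$ for exceptional users. Then $\sum_jd_j\le7K$, and $d_j=o(\theta)$ for ordinary users. For $z\le z_0$, (8) gives
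$$(X_j)_{\ge z}\le(x_j-c_jz)^+,\qquad(X_j)_{<z}\ge\min\{x_j,c_jz\}-d_jz. \tag{10}$$

*It now suffices to partition the unassigned slots into $d_j$-secured sets $Y_j$ with sums $b_j$.* Indeed, by (1), for each $z\le z_0$ either $(Y_j)_{<z}=b_j$ or $(Y_j)_{<z}\ge d_jz$. Use the first inequality of (10) in the first case and the second in the second. Either way,
$$(X_j\cup Y_j)_{<z}\ge\min\{x_j,c_jz\}.$$
For $z>z_0$ this inequality is trivial.

We next estimate the balances. For an ordinary user, $b_j$ exceeds the sum of its oversized pieces by at most $3\theta^2x_j$. If it has no oversized piece, then $b_j=(1+o(1))\theta^2e^{-\ell}x_j$ by (6).

Call an ordinary user *small* if $b_j\le z_0$, and *large* if $b_j\ge(1+\theta)z_0$. Any other ordinary user has a piece in $(z_0,(1+\theta)z_0)$ or has $3\theta^2x_j>z_0$. There are at most $h'(\theta+\omega)+3\theta^2H=o(K)$ of these. So at most $3K$ users in all are neither small nor large.

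Only $O(K)$ pieces exceed $1/h'$. If $h<K$, this holds because all pieces together sum to at most $1$. If $h\ge K$, their number is at most $h'\ln(h'/h)+h'\omega=O(K)$. The pieces in $(z_0,1/h']$ sum to at most
$$h'\sum_{q\in(z_0,1/h']}\omega q\le e^\omega-h'z_0\le(\Delta+K)z_0,$$
where $q$ runs over the grid and we used $\omega q\le e^\omega(q-qe^{-\omega})$. Hence, for an absolute constant $C_0$,
$$\sum_{j\text{ large}}\min\{b_j/z_0,\,2\}\le\Delta+C_0K. \tag{11}$$

### D. Paying Balances With Reserved Slots

Put $R=\lceil C_1K\rceil$. Call a large user *marginal* if $b_j\le1.05z_0$. If there are at least $5R$ marginal users, *retire* $R$ of them. Otherwise retire none. We now construct $Y_j$ for the small and the retired users.

Give each such user a sequence of *checkpoints* $\rho_0=b_j,\rho_1,\rho_2,\dots$. For a small user, let $\rho_k=b_j\theta^k$. For a retired user, let $\rho_k=b_je^{-5-i}\theta^{k-1}$ for $k\ge1$, where the values $i\in\{0,\dots,L-1\}$ are distributed as evenly as possible among the retired users. In both cases,
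$$e^{-5}\theta\le\rho_{k+1}/\rho_k\le e^{-5}.$$

Apart from the initial checkpoints of retired users, *each interval $[s,es]$ contains at most $81K$ checkpoints.* To see this, note that a small user has $\ln\rho_k=\ln x_j-\ell-(k+2)L+o(1)$. The interval therefore meets at most four classes, each of at most $20K$ users. Retired users contribute at most $2\lceil R/L\rceil\le K$ further checkpoints.

Step $k$ for a user starts from a balance $b\in[\rho_k,2\rho_k]$. It pays two unused reserved slots in $[\rho_k/4,2\rho_k]$ and leaves a balance in $[\rho_{k+1},2\rho_{k+1}]$. We perform step $0$ for all these users, then step $1$, and so on. We show that each step is possible.

Put $a=b-\rho_{k+1}\in[0.99\rho_k,2\rho_k]$, and note that $2a/3\le z_0$. Pair each reserved slot $p\in(a/2,2a/3]$ with the largest reserved slot $p'\le a-p$. Then
$$\rho_k/4\le p'<a/2,\qquad0\le a-p-p'\le\rho_k/Q\le\rho_{k+1}.$$
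So each pair would leave a balance in the required range.

The pairs are disjoint. Indeed, two choices of $p$ with the same $p'$ would differ by less than $(e^{1/Q}-1)p'$, whereas reserved slots above $a/2$ are farther apart than that. There are at least $Q\ln(4/3)-1$ pairs. A slot already used in $[\rho_k/4,2\rho_k]$ belongs to a checkpoint in $[\rho_k/8,8\rho_k]$, so there are at most $2(5\cdot81K+R)$ used slots in that range. If $C_2$ is large in terms of $C_1$, some pair is unused.

The balances tend to zero, so $|Y_j|=b_j$. The slots of later steps are smaller than those of step $k$, and they sum to at least $\rho_{k+1}$. Hence $Y_j$ is $(e^{-5}\theta/2)$-secured, and therefore $d_j$-secured.

Let $Z$ be the set of slots that are still unassigned, including unused reserved slots. Fix $z\le z_0$. Summing (9) over cells shows that, before the steps above, the unassigned slots at most $z$ had total at least $(\Delta-24K)z$. A step uses such a slot only if its checkpoint is at most $4z$, and it pays at most twice its checkpoint. By the count of checkpoints, the steps remove $O(K)z$ from this total, apart from the initial steps of retired users. Those remove at most $2Rz$, and nothing if $z<z_0/4$. Enlarging $C_0$, we get
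$$Z_{\le z}\ge(\Delta-C_0K)z-2Rz\,\mathbf 1[\text{some user is retired and }z\ge z_0/4]. \tag{12}$$
The constant $C_0$ in (11) and (12) does not depend on $C_1$, $C_2$ or $C'$. We take $C_1=2C_0+10$.

### E. Completing the Schedule

The shares and the slots both sum to $1$, so the balances of the users who are neither small nor retired sum to $|Z|$. Apply the greedy rule to these users and to $Z$. By Lemma 2, it remains to exclude a stall.

Let $n$ be the number of large users that are not retired. A stall at $z$ would give
$$Z_{\le z}<(n+10K)z. \tag{13}$$

*Case 1: no user is retired.* Fewer than $5R$ users are marginal, so (11) gives $n\le5R+(\Delta+C_0K)/1.05$. For large $C'$ this implies $n+10K\le\Delta-C_0K$. Then (13) contradicts (12).

*Case 2: $R$ users are retired.* By (11), $n\le\Delta+C_0K-R$. At least $4R$ marginal users remain. By (9), for large $C'$ the $4R$ largest slots of $Z$ all lie in $[0.95z_0,z_0]$. Give them to $4R$ different marginal users. The greedy rule permits this, because $b_j\ge(1+\theta)z_0\ge(1+d_j)z_0$.

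These users now have balances at most $0.1z_0$, which is at most $0.4z$ as long as $z\ge z_0/4$. At a later stall, (13) therefore improves to
$$Z_{\le z}<(n+10K)z-2Rz\,\mathbf 1[z\ge z_0/4]\le(\Delta-C_0K)z-2Rz\,\mathbf 1[z\ge z_0/4].$$
This again contradicts (12). Lemma 4 and Theorem 2 follow. ∎

## Appendix C: Proof of Theorem 1

For part 1, Lemma 2 or Theorem 2 gives a schedule that realizes $(\mathbf x,\delta\mathbf r)$. In the second case we use that an $r_j$-secured set is $\delta r_j$-secured. Now apply Lemma 1.

For part 2, Lemma 1 and Proposition 1 give (A) and $F(\mathbf x,\delta\mathbf r)\le H$. By (A),
$$\sum_j(r_j-\delta r_j)=\sum_jr_j/H\le1.$$
Theorem 2, with $\mathbf c=\mathbf r$ and $\tilde{\mathbf c}=\delta\mathbf r$, realizes $(\mathbf x,\mathbf r)$ at horizon $H+E$. Proposition 1 gives $F\le H+E$. ∎

## Appendix D: Proof of Proposition 2

We use Appendix B with $(\tilde{\mathbf x},\tilde{\mathbf c})=(\mathbf x,\mathbf c)$. If $M\le M_0$, output $M$. Otherwise fix an integer $h\in[2,M]$, and let $\nu=O(M^{7/10})$ be the number of grid points in $(\zeta,1/h]$.

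We encode user $j$'s multisets as paths in a layered graph. A path first selects one of the $L/\omega$ possible values of $G_j$, which supplies the pieces at most $\zeta$. It then visits the $\nu$ grid points in increasing order and chooses a multiplicity of at most $3M$ at each.

A node records the sum so far, rounded down after every step to a power of $e^{\omega/(\nu+1)}$. Zero is kept as zero, and sums above $2$ are forbidden. A positive multiplicity at $q$ is allowed only if the previously recorded sum is at least $e^{-2\omega}c_jq$. The final recorded sum must be within $6\omega x_j$ of $x_j$. Nonzero recorded sums lie in $[\theta\zeta/2,2]$, so the graph has size $M^{O(1)}$.

The linear program asks for a unit flow in each user's graph, subject to (G3) at the grid points above $\theta\zeta$. A recorded sum lies between $e^{-\omega}$ times the true sum and the true sum. Decomposing a feasible flow into paths therefore gives a grid plan.

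Conversely, suppose that a schedule of horizon $h$ realizes $(\mathbf x,\mathbf c)$. Lemma 3 turns it into a grid plan with multiplicities at most $3M$ and with the stronger form of (G1). All its outcomes are allowed paths, so the program is feasible.

Output the least feasible $h$, or $M$ if there is none, and call the output $\hat F$. Lemma 4 and Proposition 1 give $F\le\hat F+E$. Theorem 2 gives a schedule of horizon $\lceil F+E\rceil$, so $\hat F\le F+E+1$. ∎

## Appendix E: Proofs of Propositions 3–5

*Proof of Proposition 3.* Let $h=2\sqrt N$. Consider the open set of share vectors with
$$x_1<1/h,\qquad\ln(x_j/x_{j+1})>1/h\ \text{ for }j<N,\qquad x_N>e^{-\sqrt N}.$$
For large $N$, it contains the geometric probability vector with ratio $1-1/(h+1/4)$. On this set $M=N$, and the single pieces $P_j=\{x_j\}$ form a plan of level $h$.

The rest is the volume argument of [10]. The share vectors of all schedules form a compact set $\Lambda=\bigcup_i(\delta\Lambda+(1-\delta)\mathbf e_i)$. Hence $\operatorname{vol}\Lambda\le N\delta^{N-1}\operatorname{vol}\Lambda$. At $H=(N-1)/\ln N$ we have $N\delta^{N-1}<1$, so $\Lambda$ has measure zero. ∎

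*Proof of Proposition 4.* We adapt the radial-hole argument of [10, Proposition 2.7]. Lemmas 1 and 2 cover $\delta\ge\bar\delta$, so let $\delta$ be slightly below $\bar\delta$. Then (A) still holds. Note that $\bar\delta\ge2/3$.

Write $g_i(\mathbf p)=\delta\mathbf p+(1-\delta)\mathbf e_i$ and $a_j=(1-\delta)(1+\delta r_j)$. At a normalized continuation payoff $\mathbf p$, the greedy rule with $\mathbf d=\delta\mathbf r$ allows user $i$ if $p_i\ge a_i$, and then moves to $g_i^{-1}(\mathbf p)$. Let $O$ be the set of probability vectors at which no user is allowed. As $\delta\uparrow\bar\delta$, this set shrinks to $\mathbf y$.

Put $\mathcal B=\bigcup_{i}\bigcup_{k\ge0}g_i^k(O)$. If $\mathbf x\in g_i^k(O)$, then $\min_jx_j\le\bar\delta^k$, which bounds $k$. So the hypothesis gives $\mathbf x\notin\mathcal B$ for $\delta$ close to $\bar\delta$. It suffices to show that every $\mathbf p\notin\mathcal B$ has an allowed move that stays outside $\mathcal B$.

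Some user $i$ is allowed at $\mathbf p$. If that move enters $\mathcal B$, then $\mathbf p=g_ig_l^k(\mathbf o)$ with $\mathbf o\in O$, $l\ne i$ and $k\ge1$. Since $y_l<2/5\le\bar\delta/(1+\bar\delta)$, for $\delta$ close to $\bar\delta$ we have
$$p_l\ge\delta(1-\delta)+\delta^2o_l>a_l.$$
For $j\ne i,l$ we have $p_j=\delta^{k+1}o_j<a_j$. So exactly $i$ and $l$ are allowed.

If move $l$ also enters $\mathcal B$, the same reasoning gives $\mathbf p=g_lg_i^{k'}(\mathbf o')$ with $\mathbf o'\in O$. A third coordinate gives $\delta^{k-k'}=o_j'/o_j$, which is close to $1$, so $k=k'$. Coordinate $i$ then gives
$$(1-\delta)\,|1-\delta-\dots-\delta^k|\le|o_i-o_i'|.$$
The right side tends to zero as $\delta\uparrow\bar\delta$. The left side stays bounded away from zero uniformly in $k$, because $\bar\delta<1$ and $\bar\delta+\bar\delta^2\ge10/9$. This is a contradiction. ∎

*Proof of Proposition 5.* Represent $\mathbf x$ by normalized independent exponential variables. With probability tending to $1$, we have $\min_jx_j\ge N^{-3}$, and the empirical distribution function of the numbers $Nx_j$ is uniformly within $N^{-1/3}$ of $1-e^{-s}$. The latter follows from the Dvoretzky–Kiefer–Wolfowitz inequality and Chebyshev's inequality for the normalizing sum. We work on this event, where $M=N$. Integration by parts gives
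$$\sup_{z>0}\frac1{Nz}\sum_{j:\,x_j\le z}x_j=\kappa+o(1),\qquad\kappa=\max_{s>0}\frac{1-(1+s)e^{-s}}s=0.298\ldots \tag{14}$$

Users with $x_j\le z$ can receive only slots at most $z$, and these slots sum to at most $Hz$. So an SPE requires $H\ge(\kappa-o(1))N$.

For the upper bound, take the slots of horizon $h=0.369N$. Cut $(0,1/h]$ into intervals of logarithmic length $\eta=N^{-1/4}$. Since $se^{-s}\le1/e<0.368$, the number of shares in each interval is at most
$$N\eta/e+2N^{2/3}<(h-1)\eta-1.$$
We can therefore give each user with $x_j\le1/h$ its own slot $\tilde x_j$ in the interval that contains $x_j$.

The other users number $(e^{-1/0.369}+o(1))N<0.067N$, and their total share is bounded away from zero. Scale their shares by a common factor $1+O(\eta)$ so that $\tilde{\mathbf x}$ sums to $1$. By (14), for each slot $z$, the unassigned slots at most $z$ sum to at least $(0.369-0.3)Nz>0.067Nz$. So the greedy rule for these users never stalls, and $F(\tilde{\mathbf x},\mathbf 0)\le h$.

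Theorem 2 now realizes $(\mathbf x,\mathbf 0)$ at every $H\ge0.37N$ for large $N$. Lemma 1 completes the proof. ∎
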